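# The Worst-Case Number of Mixture Components in Semiparametric Dynamic Discrete Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order, how many components a Gumbel mixture needs in the worst case to reproduce the choice probabilities of a dynamic discrete choice model. The model has $K$ observed states, $J+1$ alternatives, any given discount factor in $(0,1)$, and shocks with a positive density and a finite mean. For exact matching, the number is $K-1$ or $K$ under binary choice and $(J+1)K-O(J^2)$ under multinomial choice. For large $K$, the latter exceeds the number $JK$ of probabilities being matched, which cannot happen in a static model. For fixed $J$ and a fixed tolerance in $(0,1/2)$, the numbers are $K/2+O(1)$ and $K+O(\sqrt K)$, while a static model needs only a bounded number. With the loss of at most one component, these lower bounds hold for mixtures of arbitrary unimodal densities.

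## 1. Introduction

In a dynamic discrete choice model, a forward-looking agent repeatedly selects one of finitely many actions after observing utility shocks that the econometrician does not see. Since Rust (1987), applied work has mostly taken these shocks to be extreme value distributed. The choice of distribution affects parameter estimates and counterfactuals, and several papers have sought to relax it.

For binary choice and finitely many observed states, Norets and Tang (2014) characterize the identified set under an unknown shock distribution. Norets (2011) extends the characterization to multinomial choice. Christensen and Connault (2023) bound counterfactuals over neighborhoods of a parametric distribution.

Norets and Shimizu (2024), henceforth NS, estimate the shock distribution by a location-scale mixture of Gumbel densities with a variable number of components. Their Lemma 5 shows that a finite mixture can match the conditional choice probabilities (CCPs) exactly. The proof places $J+1$ components in every cell of a partition whose size can be of order $K^J$. NS also observe that a few components give good approximations in practice. It is thus natural to ask how far their count can be reduced, and how much is saved by accepting an approximation.

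In this paper, we answer both questions for the worst case over payoffs, transition probabilities, and shock distributions with a positive density and a finite mean. For fixed $J$ and every discount factor $\beta\in(0,1)$, the required number of components is as follows.

| | Exact matching | Fixed tolerance $\delta\in(0,1/2)$ |
|---|---|---|
| Binary choice, $J=1$ | $K-1$ or $K$ | $K/2+O(1)$ |
| Multinomial choice, $J\ge2$ | $(J+1)K-O(J^2)$ | $K+O(\sqrt K)$ |

In a static model, $JK$ components always suffice for exact matching, and a number independent of $K$ suffices for a fixed tolerance. A dynamic model can therefore need more components than it has free CCPs, although each component has $J+2$ parameters. Richer kernels do not help, since our examples need essentially as many components when every component is an unrestricted unimodal density.

The upper bounds use classical tools. They combine the observation in Norets (2011) and NS that only finitely many integrals of the shock distribution matter with Carathéodory-type arguments (Richter, 1957; Karlin and Studden, 1966; Lindsay, 1983; di Dio, 2019). Related approximation questions for static random utility models are studied by McFadden and Train (2000), Chierichetti, Kumar, and Tomkins (2021), and Chang, Narita, and Saito (2022).

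Our main contribution is the lower bounds. For linear moment problems, such bounds are obtained from nonnegative functions with finitely many zeros; see di Dio and Kummer (2021). We use that idea as well. It is not enough here, because the bounds in the table exceed what the CCPs could impose if they were linear in the shock distribution. The additional ingredient is a feedback through the Bellman equation, which lets a comparison of two CCPs bound a sum of squared errors in many moments at once.

The examples behind the table have sharply concentrated shocks, and we do not claim that they are typical. We also show that linear growth in $K$ can occur for the binary dynamic logit when the discount factor is close enough to one.

Sections 2 and 3 set up the model and the mixtures. Section 4 states the bounds and explains the examples. Section 5 draws implications for inference. Proofs are in the appendix.

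## 2. General Model Setup

The observed state is $x\in\{1,\dots,K\}$ and the action is $j\in\{0,\dots,J\}$. The per-period payoff is $u(x,j)+\epsilon_j$, with $\epsilon_0=0$. The shocks $\epsilon=(\epsilon_1,\dots,\epsilon_J)$ are i.i.d. over time with distribution $F$ and are independent of the state. The next state has distribution $G_x^j$, and the discount factor is $\beta\in[0,1)$. We call $(u,G)$ a model.

All shock distributions are assumed to have a density and a finite mean. We write $\mathcal F$ for those whose density is positive on $\mathbb R^J$. As in the estimation procedure of NS, the location and scale of $F$ are unrestricted.

For $v\in\mathbb R^J$, put $v_0=0$ and
$$W_F(v)=\int\max_{0\le j\le J}(v_j+\epsilon_j)\,dF(\epsilon).$$
The *Emax* function $Q$ is the unique solution of the Bellman equation
$$Q(x)=u(x,0)+\beta G_x^0Q+W_F(v_x),\qquad v_{xj}=u(x,j)-u(x,0)+\beta(G_x^j-G_x^0)Q. \tag{1}$$
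We call $v_x=v_x(F)$ the value vector of state $x$. The CCP $p(j|x)$ is the probability that $j$ maximizes $v_{xj}+\epsilon_j$. The collection of CCPs is denoted by $P(F)$, and $\|P(F)-P(F_0)\|$ is the largest absolute difference over all $x$ and $j$.

## 3. Semiparametric Model

A Gumbel mixture with $m$ components has density
$$\sum_{i=1}^m\omega_i\prod_{j=1}^J\frac1{\sigma_i}\,\phi\Big(\frac{\epsilon_j-\mu_{ji}}{\sigma_i}\Big),\qquad \phi(z)=\exp(-z-\gamma-e^{-z-\gamma}),$$
where $\omega$ is a probability vector, $\sigma_i>0$, and $\gamma$ is Euler's constant.

For $\delta\ge0$, let $m_\delta(K,J,\beta)$ be the smallest $m$ with the following property: for every model and every $F_0\in\mathcal F$, some Gumbel mixture $F$ with at most $m$ components satisfies $\|P(F)-P(F_0)\|\le\delta$.

Our lower bounds cover a larger class of mixtures. We call a density $f$ *unimodal* if there is a point $y^*$, its mode, such that
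$$f((1-\lambda)y+\lambda y^*)\ge f(y)\qquad\text{for all } y\in\mathbb R^J,\ \lambda\in[0,1].$$
This is star unimodality (Dharmadhikari and Joag-Dev, 1988). It includes all log-concave densities, in particular the Gumbel and normal densities, as well as Student densities.

The upper bounds rest on two lemmas.

**Lemma 1.** *Let $v_x^0=v_x(F_0)$. If $W_F(v_x^0)-W_{F_0}(v_x^0)$ does not depend on $x$, then $v_x(F)=v_x^0$ for all $x$.*

**Lemma 2.** *Let $F_0\in\mathcal F$, and let $g:\mathbb R^J\to\mathbb R^N$ be bounded and continuous almost everywhere. Then some Gumbel mixture $F$ with at most $N$ components satisfies $\int g\,dF=\int g\,dF_0$.*

## 4. Bounds on the Number of Components

### 4.1. Exact Matching of CCPs

**Theorem 1.** *Let $\beta\in(0,1)$.*

*(i) For binary choice, $K-1\le m_0(K,1,\beta)\le K$.*

*(ii) For $J\ge2$,*
$$(J+1)(K-3J-10)\le m_0(K,J,\beta)\le (J+1)K-1.$$

*In the examples that give the lower bounds, the CCPs of all mixtures with fewer components are bounded away from $P(F_0)$. The same is true for mixtures of unimodal densities, with $K-2$ in place of $K-1$ in (i).*

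When $\beta=0$, the value vectors do not depend on $F$, and Lemma 2 applied to the choice indicators gives $m_0(K,J,0)\le JK$. When $\beta>0$, Lemma 1 holds the value vectors in place at the cost of $K-1$ further moments. Those moments are not observed, so one might hope to avoid matching them. Part (ii) shows that nearly all of their cost must be paid. Its lower bound exceeds $JK$ once $K>(J+1)(3J+10)$.

### 4.2. Approximation Results

**Theorem 2.** *Let $\beta\in(0,1)$, $\delta\in(0,1/2)$, and $C_{J,\delta}=(J+1)\lceil J/\delta\rceil^J$.*

*(i) For binary choice, $K/2-3\le m_\delta(K,1,\beta)\le K/2+1/\delta+2$.*

*(ii) For $J\ge2$,*
$$K-6\sqrt K-3J\le m_\delta(K,J,\beta)\le K-1+C_{J,\delta}.$$

*The lower bounds also hold for mixtures of unimodal densities.*

The proof also gives $m_\delta(K,J,0)\le C_{J,\delta}$, so the growth in $K$ is entirely due to dynamics.

The range of $\delta$ in (i) cannot be enlarged. The value vectors of a given model are bounded uniformly in $F$. Hence one component with median zero and a very large scale brings every binary CCP close to $1/2$, and $m_{1/2}(K,1,\beta)=1$.

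The next result concerns the standard parametric specification.

**Proposition 1.** *Let $J=1$, let $F_0$ be logistic, and let $\delta\in(0,1/2)$, $m\ge1$, and $K\ge9m+8$. There is a model with $K$ states, with payoffs bounded by a constant depending only on $\delta$, that has the following property for all $\beta$ sufficiently close to one. No Gumbel mixture $F$ with at most $m$ components satisfies $\|P(F)-P(F_0)\|\le\delta$.*

### 4.3. Construction of the Examples

A *contrast* is a linear function of $(Q(1),\dots,Q(K))$ whose coefficients sum to zero. The following lemma lets us prescribe how value vectors respond to contrasts. Choosing payoffs to deliver given value vectors is familiar from identification analysis (Magnac and Thesmar, 2002).

**Lemma 3.** *Let $\beta\in(0,1)$, $F_0\in\mathcal F$, and $a_1,\dots,a_K\in\mathbb R^J$. Let $\ell_{xj}$, $j\ge1$, be contrasts with coefficients bounded in absolute value by $\beta/K$. There is a model in which, for every $F$,*
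$$v_{xj}=a_{xj}+\ell_{xj}(Q),\qquad Q(x)=W_F(v_x)-W_{F_0}(a_x)+c, \tag{2}$$
*where $c$ does not depend on $x$. Under $F_0$, we have $Q=0$ and $v_x=a_x$.*

A state is *static* if all its $\ell_{xj}$ are zero. A *probe* for a contrast $\Xi$ is a state whose value vector differs from that of a static reference state only in the first coordinate, by $\pm(b-\kappa\Xi)$ with $b,\kappa>0$.

Suppose that, under $F_0$, the probabilities of action 1 at the probe and at its reference differ by more than twice the tolerance. Every $F$ within the tolerance then orders these two probabilities in the same way. The probability of action 1 is nondecreasing in $v_1$, so
$$\Xi<b/\kappa. \tag{3}$$

A probe supplies only one inequality. To make that inequality restrict many moments, we move each value vector in proportion to an error in a moment. The resulting change in $W_F$ is the displacement times a choice probability, and both factors contain an error. With suitable signs, the products of the errors form a sum of squares. The terms linear in the errors are contrasts and can be subtracted.

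As $b\to0$, inequality (3) then forces $F$ toward a discrete distribution. Each atom of the limit requires its own component.

**Lemma 4.** *Let $F^{(\nu)}$ be a sequence of mixtures of at most $m$ unimodal densities. Suppose that each of $N$ distinct points has an open neighborhood on which $F^{(\nu)}$ converges vaguely to a positive mass at that point. Then $m\ge N$.*

## 5. Implications for Inference

**Identified sets.** Theorem 1 applies at each value of a utility parameter $\theta$. The identified set for $\theta$ under $F\in\mathcal F$ is therefore unchanged if $F$ is restricted to Gumbel mixtures with at most $(J+1)K-1$ components, or at most $K$ in the binary case. To preserve also the CCPs of a counterfactual model of the same size, we apply Lemma 2 to the moments of both models. Then $2(J+1)K-2$ components suffice.

**The applications in NS.** For Rust's model, $K=90$, and the bound falls from the 182 components reported by NS to 90. Their version of Gilleskie's (1998) model has $K=205$ and $J=3$, so 819 components suffice. Some models of that size need at least 744 components to match their 615 free CCPs. We do not claim this lower bound for Gilleskie's particular payoffs and transitions.

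**Priors.** Consider one of our examples, with lower bound $\underline m$. A posterior that is consistent for the CCPs, as in Theorem 1 of NS, must give probability tending to one to $\{m\ge\underline m\}$. A prior supported on $\{m<\underline m\}$ yields an inconsistent posterior. In the examples of Theorem 2, every draw from that posterior misses some CCP by more than $\delta$, at every sample size. Estimating intercepts and a positive payoff scale does not change these conclusions, since doing so only changes the location and scale of $F$.

## 6. Conclusion

The number of components in the exact matching result of NS can be reduced to a linear function of the number of states. We have determined the best possible slope, both for exact matching and for a fixed tolerance, and no choice of unimodal kernel improves it. Guarantees that a few components suffice must therefore restrict the shock distribution or the structure of the model.

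## Appendix: Proofs and Intermediate Results

### A.1. Proofs of the Lemmas

**Proof of Lemma 1.** Let $c$ be the common difference, and let $Q_0$ solve (1) under $F_0$. Adding a constant to $Q_0$ leaves the value vectors unchanged. Hence $Q_0+c/(1-\beta)$ solves (1) under $F$. ∎

**Proof of Lemma 2.** Let $S\subset\mathbb R^N$ be the set of integrals of $g$ against single Gumbel components, and let $s_0=\int g\,dF_0$.

Suppose that $s_0\notin\operatorname{conv}S$. By proper separation, there is an affine function $\ell$ with $\ell\ge0$ on $S$ and $\ell(s_0)\le0$ that does not vanish identically on $S\cup\{s_0\}$. Letting the scale tend to zero shows that $\ell(g(\mu))\ge0$ at every continuity point $\mu$ of $g$. Since $F_0$ has a positive density and $\ell(s_0)\le0$, it follows that $\ell\circ g=0$ almost everywhere. Then $\ell$ vanishes on $S\cup\{s_0\}$, a contradiction.

The set $S$ is connected, being a continuous image of $\mathbb R^J\times(0,\infty)$. By the Fenchel–Bunt theorem, every point in the convex hull of a connected subset of $\mathbb R^N$ is a convex combination of at most $N$ of its points (Hiriart-Urruty and Lemaréchal, 2001, Theorem A.1.3.7). ∎

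**Proof of Lemma 3.** Let $G_x^0$ be uniform, and let $G_x^j$ be $G_x^0$ plus the coefficient vector of $\ell_{xj}/\beta$. These are probability vectors. Put $a_{x0}=0$ and $u(x,j)=a_{xj}-W_{F_0}(a_x)$. Then (1) becomes (2) with $c=\beta K^{-1}\sum_yQ(y)$, and $Q=0$ solves it under $F_0$. ∎

**Proof of Lemma 4.** Choose $r$ so that the closed balls of radius $6r$ around the $N$ points are disjoint and lie in the given neighborhoods. If $m<N$, then along a subsequence one of these balls, centered at $z$ say, contains no mode.

Take a component with mode $y^*$, and let $\lambda=3r/|y^*-z|\le1/2$. The map $y\mapsto(1-\lambda)y+\lambda y^*$ sends $\{|y-z|\le r\}$ into $\{2r\le|y-z|\le4r\}$. It does not decrease the density of the component, and its Jacobian is at least $2^{-J}$. Summing over components,
$$F^{(\nu)}(|\epsilon-z|\le r)\le2^JF^{(\nu)}(2r\le|\epsilon-z|\le4r).$$
The right side tends to zero and the left side does not, a contradiction. ∎

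### A.2. Upper Bounds in Theorems 1 and 2

Write $v_x^0=v_x(F_0)$. The $K-1$ functions
$$\max_j(v^0_{xj}+\epsilon_j)-\max_j(v^0_{1j}+\epsilon_j),\qquad x=2,\dots,K, \tag{4}$$
are bounded and continuous. By Lemma 1, matching their integrals preserves all value vectors.

**Theorem 1(ii).** Apply Lemma 2 to (4) together with the $JK$ indicators that action $j\ge1$ is chosen at $v_x^0$.

**Theorem 2(ii).** Let $q=\lceil J/\delta\rceil$. For each $j$, consider the sets
$$\{\epsilon:\ \epsilon_l-\epsilon_j\le t_l\ \text{ for all } l\in\{0,\dots,J\}\setminus\{j\}\},$$
where each $t_l$ is an $F_0$-quantile of $\epsilon_l-\epsilon_j$ of level $1/q,2/q,\dots,$ or $1$. There are $C_{J,\delta}$ such sets in total.

At any value vector, the region where $j$ is chosen lies between two of these sets, the inner one possibly replaced by the empty set, whose $F_0$-probabilities differ by at most $J/q\le\delta$. Apply Lemma 2 to (4) and the indicators of these sets. When $\beta=0$, the functions (4) can be omitted.

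**Theorem 1(i).** Let $t_1<\dots<t_k$, $k\le K$, be the distinct values of $-v_x^0$. For a distribution function $F$, let $A_i$ be its average over $[t_i,t_{i+1}]$, and set $A_0=0$ and $A_k=1$. Since
$$W_F(-t_i)-W_F(-t_{i+1})=(t_{i+1}-t_i)(1-A_i),$$
it suffices to match the vector $H(F)=(F(t_1),A_1,F(t_2),\dots,A_{k-1},F(t_k))$.

The entries of $b^0=H(F_0)$ are strictly increasing and lie in $(0,1)$. The same holds for every $b=(\pi_1,A_1,\dots,A_{k-1},\pi_k)$ in a small closed ball around $b^0$. For such $b$, let $F_{b,\sigma}$ have $k$ Gumbel components of scale $\sigma$. Component $i$ has weight $A_i-A_{i-1}$, and its location puts the fraction $(\pi_i-A_{i-1})/(A_i-A_{i-1})$ of its mass to the left of $t_i$.

As $\sigma\to0$, $H(F_{b,\sigma})\to b$ uniformly on the ball. For small $\sigma$, the continuous map $b\mapsto b^0+b-H(F_{b,\sigma})$ therefore sends the ball into itself. Brouwer's theorem gives a fixed point, at which $H(F_{b,\sigma})=b^0$.

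**Theorem 2(i).** Let $q=\lceil2/\delta\rceil$. Add to the points $t_i$ the $F_0$-quantiles of levels $1/q,\dots,(q-1)/q$, and one more point if needed to make their number $k$ even. Then $k\le K+q$, and $A_i-A_{i-1}\le2/q\le\delta$ under $F_0$.

It suffices to match $(A_1,\dots,A_{k-1})$. The value vectors are then preserved, and both $F(t_i)$ and $F_0(t_i)$ lie in $[A_{i-1},A_i]$.

Any strictly increasing vector of averages in $(0,1)$ is attained by a step distribution function with $k/2+1$ jumps. It equals $A_i$ on $[t_i,t_{i+1}]$ for odd $i$. For even $i$, it jumps once inside that interval, at the point that makes its average $A_i$. It also jumps at $t_1-1$ and at $t_k+1$. The positions and sizes of the jumps are continuous in the averages. Replace each atom by a Gumbel component of scale $\sigma$ and apply the same fixed point argument. Finally, $k/2+1\le K/2+1/\delta+2$. ∎

### A.3. Conventions for the Lower Bounds

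Each example in A.4 and A.5 starts from a discrete distribution $F^*$. For small $\tau>0$, we obtain $F_0\in\mathcal F$ by replacing every atom with a Gumbel component of scale $\tau^2$, located at the atom unless a shift is specified. Each component has all but $O(\tau)$ of its mass within $\tau/4$ of its location.

The model is given by Lemma 3, and unused states are static. The constants $\eta,\kappa>0$ that multiply contrasts are small enough for that lemma and do not depend on $\tau$. The probes have $b=O(\tau)$, so (3) reads $\Xi\le O(\tau)$.

The letter $F$ denotes any shock distribution with $\|P(F)-P(F_0)\|\le\tau$ in A.4, or with $\|P(F)-P(F_0)\|\le\delta$ in A.5. Constants in $O(\tau)$ may depend on everything except $\tau$ and $F$. We show that, along any sequence $\tau\to0$, such distributions converge as required in Lemma 4 at $N$ points. For all small $\tau$, no mixture of fewer than $N$ unimodal densities is then within the tolerance.

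We repeatedly use that $\max_j(v_j+\epsilon_j)-\max_j(v'_j+\epsilon_j)$ is Lipschitz in $\epsilon$ and bounded in absolute value by $|v-v'|_\infty$. In particular, events of probability $O(\tau)$ contribute $O(\tau)$ to differences of $W_F$ at bounded value vectors.

### A.4. Lower Bounds in Theorem 1

**Part (i).** We may assume $K\ge3$. Let $k=K-1$, let $F^*$ be uniform on $\{1,\dots,k\}$, and shift all components of $F_0$ by $+\tau$. States $t=1,\dots,k$ are static with $a_t=-t$. The last state is a probe with value $-1-2\tau+\kappa\Xi$, where $\Xi=Q(1)-Q(k)$, and state 1 is its reference. Under $F_0$, the two CCPs differ by $1/k+O(\tau)$, so $\Xi\le O(\tau)$.

The static states give $F(t)=(t-1)/k+O(\tau)$. Moreover,
$$W_F(-1)-W_F(-k)=\sum_{t=1}^{k-1}\Big[1-F(t+1)+\int_{(t,t+1]}(\epsilon-t)\,dF\Big].$$
The integrals are nonnegative, and under $F_0$ they are $O(\tau)$. By (2) and the bound on $\Xi$, they are $O(\tau)$ under $F$ as well. Thus, on $(-\infty,k)$, $F$ converges to masses $1/k$ at $1,\dots,k-1$. Lemma 4 gives the bound $K-2$.

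Suppose now that, along a sequence $\tau\to0$, $F$ is a Gumbel mixture with at most $K-2$ components. Pass to a subsequence along which all parameters converge in the extended real line. A component whose scale stays away from zero has a bounded density. Hence each of the $K-2$ limiting atoms requires a component that converges to a point mass there. This uses all components, so $1-F(k)\to0$. But $1-F(k)\to1/k$, a contradiction. ∎

**Part (ii).** Let $n=K-3J-10$, which we may assume positive. Put $B=n+2$, $L=5B$, and $\pi=1/(J+1)$.

*Step 1: the distribution.* Define $J+1$ disjoint boxes
$$R_0=\{|\epsilon_1-L|\le2n+2,\ \ |\epsilon_2-L|\le\tau,\ \ |\epsilon_l+L|\le\tau\text{ for }l\ge3\},$$
$$R_k=\{|\epsilon_k|\le n+1,\ \ |\epsilon_l+L|\le\tau\text{ for }l\ge1,\ l\ne k\},\qquad k=1,\dots,J.$$
On these boxes, define a coordinate
$$s=(\epsilon_2-\epsilon_1)/2\ \text{ on }R_0,\qquad s=-\epsilon_1\ \text{ on }R_1,\qquad s=\epsilon_k\ \text{ on }R_k,\ k\ge2.$$
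At $\tau=0$, each box is a segment parameterized by $s$. Let $F^*$ put mass $\pi/n$ at $s=0,\dots,n-1$ on segments 0 and 1, and at $s=1,\dots,n$ on the other segments. In $F_0$, shift $s$ by $+\tau$ on segments 0 and 1, and by $-\tau$ on the others.

If all entries of a value vector lie in $[-B,4B]$, the chosen action is 1 or 2 on $R_0$, and it is 0 or $k$ on $R_k$ for $k\ge1$.

*Step 2: $3J+4$ static states confine $F$ to the boxes.* At a static state, $p(0|x)$ is the value of the distribution function of $F$ at $-a_x$.

Let $R_k^-$ be $R_k$ without the restrictions $\epsilon_l\ge-L-\tau$. Its probability is a signed sum of two values of the distribution function if $k\ge1$, and of four values if $k=0$. We include the corresponding $2J+4$ states. We include $J$ more states for the probabilities
$$F(\epsilon_l\le-L-\tau,\ \ \epsilon_i\le2L\text{ for all }i),\qquad l=1,\dots,J.$$
These last probabilities are $O(\tau)$, and their events cover every $R_k^-\setminus R_k$. Comparison with $F_0$ gives $F(R_k)=\pi+O(\tau)$ for all $k$. The mass outside the boxes is therefore $O(\tau)$.

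*Step 3: four static states express the means of $s$ as contrasts.* States $y_1,\dots,y_4$ have value vectors $(a',a'',\dots,a'')$. The table lists these vectors and the value of $\max_j(v_j+\epsilon_j)$ on each box.

| State | $(a',a'')$ | $R_0$ | $R_1$ | $R_k$, $k\ge2$ |
|---|---|---|---|---|
| $y_1$ | $(-B,B)$ | $B+\epsilon_2$ | $0$ | $B+s$ |
| $y_2$ | $(B,4B)$ | $4B+\epsilon_2$ | $B-s$ | $4B+s$ |
| $y_3$ | $(4B,B)$ | $4B+\epsilon_1$ | $4B-s$ | $B+s$ |
| $y_4$ | $(B,-B)$ | $B+\epsilon_1$ | $B-s$ | $0$ |

Let $T_k=\int_{R_k}s\,dF$. We write $\Delta$ for the value of a quantity under $F$ minus its value under $F_0$. By (2) and Step 2, up to $O(\tau)$,
$$Q(y_1)-Q(y_2)=\Delta T_1,\qquad Q(y_2)-Q(y_3)=2\Delta T_0,\qquad Q(y_3)-Q(y_4)=\sum_{k\ge2}\Delta T_k. \tag{5}$$

*Step 4: the remaining states.* Another $n+1$ states, labeled $t=0,\dots,n$, have value vectors
$$v_t=(t+e_t,-t,\dots,-t),\qquad e_t=\sum_{r=1}^tg_r,\qquad g_r=\eta D_r,\qquad D_r=Q(r)-Q(0).$$
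Take $\eta\le1/(24n^2)$. By (2), $|D_t|\le2n+|g|_1$. Thus $|g|_1\le\eta n(2n+|g|_1)$, which implies $|g|_1\le1/6$.

Let $S_t^*=\pi(1-t/n)$, and define the contrast
$$\Xi=2[Q(y_1)-Q(y_2)]+\tfrac12[Q(y_2)-Q(y_3)]-[Q(y_3)-Q(y_4)]-\tfrac52\sum_{t=1}^nS_t^*g_t .$$
The last state is a probe with value vector $(3\tau-\kappa\Xi,0,\dots,0)$ and reference state 0. Under $F_0$, action 1 has probability at least $\pi/n-O(\tau)$ at the probe and probability $O(\tau)$ at state 0. Hence $\Xi\le O(\tau)$.

The total number of states is $(3J+4)+4+(n+1)+1=K$.

*Step 5: the CCPs leave one unknown per state.* At state $t$, the choice on $R_k$ depends on whether $s$ exceeds the threshold
$$c_{0t}=t+e_t/2,\qquad c_{1t}=t+e_t,\qquad c_{kt}=t\quad(k\ge2).$$
These thresholds increase in $t$. Let $S_k(r)=F(R_k\cap\{s>r\})$. Up to $O(\tau)$,
$$p(1|t)=2\pi-S_0(c_{0t})-S_1(c_{1t}),\qquad p(2|t)=S_0(c_{0t})+S_2(t),\qquad p(k|t)=S_k(t)\quad(k\ge3).$$
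Under $F_0$, every $S_k(c_{kt})$ equals $S_t^*+O(\tau)$. Define $\xi_t=S_1(c_{1t})-S_t^*$. Matching the CCPs gives, up to $O(\tau)$,
$$S_0(c_{0t})=S_t^*-\xi_t,\qquad S_2(t)=S_t^*+\xi_t,\qquad S_k(t)=S_t^*\quad(k\ge3). \tag{6}$$
Since $0\le S_0,S_1\le\pi+O(\tau)$, both $\xi_0$ and $\xi_n$ are $O(\tau)$. Hence the mass in $R_k$ with $s\notin(0,c_{kn}]$ is $O(\tau)$.

*Step 6: the contrast $D_t$ approximates $\xi_t$.* Let $V_{kt}=\int_0^{c_{kt}}S_k(r)\,dr$, so that $T_k=V_{kn}+O(\tau)$. Define remainders $\rho_{kt}$ by
$$V_{kt}=\sum_{r=1}^t(c_{kr}-c_{k,r-1})S_k(c_{kr})+\rho_{kt}\quad(k=0,1),$$
$$V_{kt}=\sum_{r=1}^tS_k(r-1)-\rho_{kt}\quad(k\ge2).$$
Because $S_k$ is nonincreasing, $0\le\rho_{kt}\le\rho_{kn}$. Under $F_0$, the remainders are $O(\tau)$ by the direction of the shifts in Step 1. Put $\rho=\sum_k\rho_{kn}$. By (6), up to $O(\tau)$,
$$\begin{aligned}
\Delta V_{1t}&=\sum_{r=1}^t\big[\xi_r+g_r(S_r^*+\xi_r)\big]+\rho_{1t},\\
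\Delta V_{0t}&=\sum_{r=1}^t\big[-\xi_r+\tfrac12g_r(S_r^*-\xi_r)\big]+\rho_{0t},\\
\sum_{k\ge2}\Delta V_{kt}&=\sum_{r=1}^t\xi_{r-1}-\sum_{k\ge2}\rho_{kt}.
\end{aligned}\tag{7}$$

At $v_t$, the maximum $\max_j(v_{tj}+\epsilon_j)$ equals $\epsilon_2-t+2(c_{0t}-s)^+$ on $R_0$, $(c_{1t}-s)^+$ on $R_1$, and $(s-t)^+$ on the other boxes. Integrating,
$$W_F(v_t)-W_F(0)=2\pi(t+e_t)-V_{1t}-2V_{0t}-\sum_{k\ge2}V_{kt}+O(\tau).$$
Subtracting the same expression under $F_0$ and using (2) and (7),
$$D_t=\xi_t+\sum_{r=1}^t2(\pi-S_r^*)g_r-\rho_{1t}-2\rho_{0t}+\sum_{k\ge2}\rho_{kt}+O(\tau).$$
Since $0\le2(\pi-S_r^*)\le1$,
$$|D_t-\xi_t|\le|g|_1+2\rho+O(\tau). \tag{8}$$

*Step 7: the probe bounds a sum of squares.* By (5),
$$\Xi=2\Delta V_{1n}+\Delta V_{0n}-\sum_{k\ge2}\Delta V_{kn}-\tfrac52\sum_{t=1}^nS_t^*g_t+O(\tau).$$
Substitute (7). The terms $S_t^*g_t$ cancel, and the terms involving only $\xi$ sum to $\xi_n-\xi_0=O(\tau)$. Therefore
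$$\Xi\ge\tfrac32\sum_{t=1}^ng_t\xi_t+\rho-O(\tau).$$
By (8) and $g=\eta D$,
$$\sum_{t=1}^ng_t\xi_t\ge\eta|D|_2^2-|g|_1^2-2\rho|g|_1-O(\tau).$$
We have $|g|_1^2\le n\eta^2|D|_2^2\le\frac12\eta|D|_2^2$ and $|g|_1\le1/6$. Hence
$$\tfrac34\eta|D|_2^2+\tfrac12\rho\le\Xi+O(\tau)\le O(\tau).$$

Thus $D$, $e$, and $\rho$ tend to zero, and so does $\xi$ by (8). The remainder $\rho_{kn}$ is the $L^1$ distance on $(0,c_{kn})$ between $S_k$ and the step function used in its definition. By (6), that step function converges to the survival function of $s$ under the restriction of $F^*$ to segment $k$.

The boxes shrink to the segments, so $F$ converges weakly to $F^*$. Since $F^*$ has $(J+1)n$ atoms, Lemma 4 completes the proof. ∎

### A.5. Lower Bounds in Theorem 2

**Part (i).** Let $k=\lfloor(K-1)/2\rfloor$, which we may assume is at least 3. Let $F^*$ have support $\{1,\dots,k\}$ and mass greater than $2\delta$ at 1. Write $w(s)=\int(\epsilon-s)^+dF$ and $d_t=w(t+1)-w(t)$, and let $d_t^0$ be the value of $d_t$ under $F_0$.

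States $t=1,\dots,k$ are static with $a_t=-t$. By (2),
$$\xi_t:=Q(t+1)-Q(t)=d_t-d_t^0\in[-1,1].$$
For each $t<k$, a state $t'$ has value $-(t+\frac12+e_t)$, where $e_t=-\eta\xi_t$ and $\eta\le1/4$. Define the contrast
$$\Xi=\sum_{t=1}^{k-1}\Big[\tfrac12Q(t)+\tfrac12Q(t+1)-Q(t')+e_td_t^0\Big].$$
Add a reference state with value $-1-\tau$ and a probe with value $-1+\tau-\kappa\Xi$. This makes $2k+1\le K$ states. For small $\tau$, the CCPs at the last two states differ by more than $2\delta$ under $F_0$, so $\Xi\le O(\tau)$.

Consider the gap between the convex function $w$ and its chord,
$$\rho_t=\tfrac12w(t)+\tfrac12w(t+1)+e_td_t-w\big(t+\tfrac12+e_t\big).$$
It is the $F$-integral of a nonnegative tent function supported on $[t,t+1]$, whose two slopes are at least $1/4$ in absolute value. Under $F_0$ it is $O(\tau)$. By (2),
$$\Xi=\sum_t(\rho_t-e_t\xi_t)+O(\tau)=\sum_t(\rho_t+\eta\xi_t^2)+O(\tau).$$

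Thus $\rho_t\to0$, so the mass of every compact subset of $(1,k)$ that contains no integer tends to zero. Also $\xi_t\to0$, so for $1<t<k$,
$$\int(1-|\epsilon-t|)^+dF=d_t-d_{t-1}\to F^*(\{t\})>0.$$
Lemma 4 gives at least $k-2\ge K/2-3$ components. ∎

**Part (ii).** The bound is trivial unless $K-3J+4\ge9$. In that case, let $k=\lfloor\sqrt{K-3J+4}\rfloor-2$, so that $k^2\ge K-6\sqrt K-3J$.

Put $k_1=k_2=k$, $k_j=1$ for $j\ge3$, and $L=k+1$. Let $F^*$ have support $Z=\prod_j\{1,\dots,k_j\}$ and mass greater than $2\delta$ at $(1,\dots,1)$.

We use a reference state with value vector $(-1-\tau,-L,\dots,-L)$ and two probes with value vectors $(-1+\tau-\kappa\Xi_i,-L,\dots,-L)$, $i=1,2$. As in part (i), they give $\Xi_1,\Xi_2\le O(\tau)$ for the contrasts defined below.

*Step 1: the first probe confines $F$ near $Z$.* Let
$$h_j(s)=\min\big\{\tfrac12,\ \operatorname{dist}(s,\{1,\dots,k_j\})\big\}.$$
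Then $h_j-\frac12$ is a linear combination of $(s-t)^+$ over $t=\frac12,1,\frac32,\dots,k_j+\frac12$. Its coefficients are $-1,2,-2,\dots,2,-1$, and they sum to zero.

For each $j$ and each such $t$, include a static state whose value vector has $j$th entry $-t$ and all other entries $-L$. At this state,
$$\max_l(v_l+\epsilon_l)=c_j+(\epsilon_j-c_j-t)^+,\qquad c_j=c_j(\epsilon)=\max_{l\ne j}(\epsilon_l-L)^+.$$
Consequently, there is a contrast with
$$\Xi_1=\int h\,dF-\int h\,dF_0,\qquad h(\epsilon)=\sum_{j=1}^Jh_j\big(\epsilon_j-c_j(\epsilon)\big).$$
The function $h$ is nonnegative, Lipschitz, and zero on $Z$. Thus $\int h\,dF=O(\tau)$.

We claim that $h\ge\min\{\frac12,\operatorname{dist}(\cdot,Z)\}$. If $h(\epsilon)<\frac12$, then $\epsilon_j-c_j<L$ for every $j$. Take $j$ with the largest coordinate $\epsilon_j$. If $c_j>0$, then $\epsilon_j-c_j\ge L$, which is impossible. So $\epsilon_j<L$, all $c_l$ vanish, and $h(\epsilon)$ is the $\ell^1$ distance from $\epsilon$ to $Z$. This proves the claim.

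Let $\bar F$ be the image of $F$ under a nearest-point map to $Z$. By the claim, the integrals of a bounded Lipschitz function under $F$ and $\bar F$ differ by $O(\tau)$. In particular, this holds for differences of $W$ at bounded value vectors.

*Step 2: states along a path through $Z$.* List the points of $Z$ as $z_0,\dots,z_n$, where $n=k^2-1$, so that consecutive points differ by one in a single coordinate. Include static states $0$ and $n+1$ with value vectors $-z_0$ and $-z_n$. For $t=1,\dots,n$, include a state with
$$v_t=-z_{t-1}-\big(\tfrac12+e_t\big)(z_t-z_{t-1}).$$
The total number of states is
$$3+\sum_j(2k_j+1)+(k^2+1)=(k+2)^2+3J-4\le K.$$

To define the contrasts $e_t$, let $A$ be the $n\times n$ matrix with ones below the diagonal, $\frac12$ on it, and zeros above it. The vector $\lambda$ with entries $\lambda_t=2(-1)^{n-t}$ satisfies $A^\top\lambda=(1,\dots,1)^\top$. Put
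$$q_t=Q(t)-Q(0),\qquad q=(q_1,\dots,q_n)^\top,\qquad D=A^{-1}q,\qquad e_t=\eta D_t/\lambda_t.$$
By (2), $|q_t|\le2L+|e|_\infty$. For small $\eta$, it follows that $|e|_\infty\le\frac12$ and that $D$ is bounded. We also take $\eta\|A^{-1}\|_2\le1$.

*Step 3: the second probe determines the masses.* Let
$$d_t=W_{\bar F}(-z_t)-W_{\bar F}(-z_{t-1})\in[-1,1].$$
Let $d_t^*$ be its value under $F^*$, and put $\xi=d-d^*$.

For integer $\epsilon$, the function $v\mapsto\max_j(v_j+\epsilon_j)$ is affine on the segment from $-z_{t-1}$ to $-z_t$. So is $W_{\bar F}$. By (2) and Step 1,
$$q=A\xi+(e_td_t)_{t=1}^n+O(\tau),\qquad q_{n+1}=\sum_{t=1}^n\xi_t+O(\tau). \tag{9}$$
Define the contrast $\Xi_2=\lambda^\top q-q_{n+1}-\eta D^\top d^*$. By (9),
$$\Xi_2=\eta D^\top\xi+O(\tau),\qquad |D-\xi|_2\le\tfrac12|D|_2+O(\tau).$$
Hence $\frac12\eta|D|_2^2\le\Xi_2+O(\tau)\le O(\tau)$, and $\xi\to0$.

Both $W_{\bar F}$ and $W_{F^*}$ vanish at $-(k_1,\dots,k_J)$. It follows that $W_{\bar F}(-z)\to W_{F^*}(-z)$ for all $z\in Z$. These values determine a distribution on $Z$, because
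$$1-\bar F(\epsilon\le z)=W_{\bar F}(-z)-W_{\bar F}(-z'),\qquad z'_j=\min\{z_j+1,k_j\}.$$
Thus $\bar F$, and hence $F$, converges weakly to $F^*$. Lemma 4 gives at least $k^2$ components. ∎

### A.6. Proof of Proposition 1

We first choose test points by a dimension argument in the manner of Sontag (2002). Let $\mathcal G$ consist of the functions on $[0,1]$ of the form $g=c+\sum_{i=1}^m\omega_ig_i$, with real coefficients, where each $g_i$ is a Gumbel distribution function or a step $1\{t\ge\mu_i\}$. This is a finite union of families with at most $3m+1$ parameters each.

Along a subsequence, any sequence of Gumbel distribution functions converges almost everywhere to a Gumbel distribution function, a step, or a constant. Hence any sequence of mixtures with at most $m$ components has a subsequence that converges almost everywhere on $[0,1]$ to a member of $\mathcal G$.

Put $I_g(t)=\int_0^t(g-F_0)$. Between its steps, $g$ is the restriction of an entire function, whereas the logistic function has complex poles. So $g-F_0$, and therefore $I_g$, has finitely many zeros in $[0,1]$.

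Let $n=3m+2$. For each family, consider the set of parameters and points $(t_1,\dots,t_n)\in(0,1)^n$ at which $I_g(t_i)=0$ for all $i$. This set is semianalytic, and a semianalytic set is a countable union of analytic manifolds (Bierstone and Milman, 1988). The projection onto the parameters has finite fibers. By the rank theorem, each of these manifolds has dimension at most $3m+1<n$. Their projections onto $(0,1)^n$ therefore have measure zero.

Choose $(t_1,\dots,t_n)$ outside these projections. By the subsequence property and bounded convergence, there is $\zeta>0$ such that
$$\max_i|I_F(t_i)|\ge\zeta$$
for every Gumbel mixture $F$ with at most $m$ components.

We now define the model. Set $t_0=0$. States $i=0,\dots,n$ are absorbing under both actions, with $u(i,0)=-W_{F_0}(-t_i)$ and $u(i,1)=u(i,0)-t_i$. Then
$$Q(i)-Q(0)=I_F(t_i)/(1-\beta).$$

Choose $b$ with $F_0(b)-F_0(-b)>2\delta$. For each $i\ge1$, add two states with $u(x,0)=0$ and $u(x,1)=b$. In one of them, action 1 leads to state $i$ and action 0 leads to state 0. In the other, the destinations are reversed. Their values are
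$$b\pm\frac{\beta}{1-\beta}I_F(t_i).$$
Finally, add an absorbing reference state with payoffs $0$ and $-b$. This makes $3n+2=9m+8$ states. Any remaining states are copies of the reference state.

Under $F_0$, the probability of action 1 at each of the $2n$ added states exceeds that at the reference state by more than $2\delta$. If $\beta\zeta/(1-\beta)\ge2b$, then under any Gumbel mixture with at most $m$ components, one of these states has value at most $-b$. Its probability of action 1 is then no larger than that at the reference state. One of the two CCPs is therefore in error by more than $\delta$. ∎
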